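# The forecast rate needed to stabilize ergodic LTV systems over uncertain channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square stabilization of a linear time varying plant with $N$ states and $M<N$ inputs, over a channel that multiplies the input by an i.i.d. gain. Diwadkar and Vaidya showed that the channel capacity must exceed $h_+/M$, where $h_+$ is the sum of the positive Lyapunov exponents. We determine what a controller must know about the future of the plant to reach this bound. The coefficients are assumed ergodic and bounded, with boundedly invertible state matrices and input directions in general position. No exponent is zero, and either $M=1$ or the largest exponent is below $h_+/M$. The controller sees the coefficients finitely many steps ahead and receives a forecast of $R$ nats per step. We prove that every channel above the bound suffices if and only if $R$ is at least the Furstenberg entropy of a stationary Riccati solution, whatever the length of the preview. This entropy is at most $(N-M)h_++nh_-$, where $n$ is the number of positive exponents and $-h_-$ is the sum of the negative ones. Equality holds when each state matrix has a density given all other coefficients. For such plants, no finite preview reaches the bound without a forecast.

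## I. Introduction

Many results in networked control compare the instability of a plant with the quality of a channel. For linear time varying (LTV) plants, instability is measured by Lyapunov exponents. These describe the entire future of the plant, while a controller in operation has seen only part of it. We determine how much information about the remaining part is needed for the comparison to be exact.

Limitations caused by random gains go back to the uncertainty threshold principle [1], and those caused by finite bit rates are expressed by data-rate theorems [2]. For single input time invariant plants over fading and erasure channels, the threshold is the sum of the logarithms of the unstable eigenvalue moduli [3], [4]. Diwadkar and Vaidya [5] extended the necessary condition to LTV plants, with Lyapunov exponents in place of eigenvalues, and conjectured from simulations that it is sufficient for one input. Nonlinear plants are treated in [6]. Side information has been studied for a rate-limited preview of additive disturbances [7], for random actuation gains [8], and for randomly reoriented plants [9]. A threshold for uniformly random actuation directions is given in [10]. These works do not determine the information about future coefficients that the bound of [5] requires.

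In this paper the coefficients form an ergodic process. The controller measures them up to $\ell$ steps ahead, and a forecaster who knows the whole sequence sends it $R$ nats per step. Under Assumptions 1 and 2 below (boundedness, general position, no zero exponent, and $M=1$ or $M\Lambda_1<h_+$), there are two main results.

First, the plant can be stabilized over every channel above the bound of [5] if and only if $R\ge\mathcal I$, where $\mathcal I$ is the Furstenberg entropy of a Riccati solution (Theorem 11). The number $\mathcal I$ does not depend on $\ell$. If $R<\mathcal I$, the second moment diverges almost surely on all channels near the bound, for every controller, linear or not.

Second,
$$\mathcal I\le (N-M)h_++n\,h_- , \tag{1}$$
with equality when the state matrices, or the coefficients of an autoregression, have conditional densities (Theorem 12). The size of the randomness enters (1) only through the exponents, so the rate stays bounded away from zero for arbitrarily small random perturbations of a fixed plant. Negative exponents play no part in the channel bound, but they increase the forecast rate.

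The proofs rest on a rigidity property: a controller that works near the bound must nearly reproduce the Riccati gains, and those gains reveal the future. Several tools are borrowed. The coding and betting arguments follow source coding with feed-forward [11], [12], communication by an informed player [13], and Kelly [14]. The entropy was introduced by Furstenberg [15]. Its comparison with exponents for linear actions is due to Ledrappier [16], and we use the mutual information viewpoint of Lessa [17]. Contraction of random Riccati maps goes back to Bougerol [18].

Section II gives the model and assumptions. Section III proves the main results. Examples are in Section IV and conclusions in Section V.

## II. Preliminaries

Consider
$$x_{t+1}=A_tx_t+\gamma_tB_tu_t,\qquad x_t\in\mathbb R^N,\quad u_t\in\mathbb R^M,\quad M<N .$$
The gains $\gamma_t$ are i.i.d. and independent of the coefficients $\xi_t=(A_t,B_t)$. They have mean $\mu\ne0$ and variance $\sigma^2\in(0,\infty)$. Rescaling $u_t$, we take the mean to be $1$ and the variance to be $s=\sigma^2/\mu^2$. The mean square capacity is $C=\frac12\log(1+1/s)$, and the necessary condition of [5] reads $C>h_+/M$.

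We write $\Phi(t,j)$ for the transition matrix from time $j$ to time $t$, $\theta$ for the time shift, and $\mathcal F_t=\sigma(\xi_j:j<t)$. The expectation $\mathbb E_\gamma$ is taken with $\xi$ fixed.

**Assumption 1 (Plant).** The process $(\xi_t)_{t\in\mathbb Z}$ is stationary and ergodic, $B_t$ has rank $M$, and $\|A_t\|,\|A_t^{-1}\|,\|B_t\|\le a$. The Lyapunov exponents satisfy
$$\Lambda_1\ge\dots\ge\Lambda_n>0>\Lambda_{n+1}\ge\dots\ge\Lambda_N,\qquad 1\le n\le N .$$
With $h_+=\sum_{i\le n}\Lambda_i$ and $h_-=-\sum_{i>n}\Lambda_i$, either $M=1$ or $M\Lambda_1<h_+$.

It follows that either $M=n=1$, or $M<n$ and
$$\Lambda_1+\dots+\Lambda_k<\min(k,M)\,h_+/M\qquad(0<k<n). \tag{2}$$

Call a subspace $V$ of codimension $k$ *transversal* to a subspace $S$ of dimension $M$ if the image of $S$ in $\mathbb R^N/V$ has dimension $\min(k,M)$.

**Assumption 2 (General position).** There is an integer $L$ such that, almost surely, for every subspace $V$, the space $\Phi(t+1,0)V$ fails to be transversal to $\operatorname{Im}B_t$ at fewer than $L$ times $t\in\mathbb Z$.

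Theorem 12 shows that this is automatic for plants with densities. Taking $V$ to be a hyperplane gives controllability in the following form:

(Ctr) A nonzero solution of $w_t=A_t'w_{t+1}$ satisfies $B_t'w_{t+1}=0$ at fewer than $L$ times.

**Definition 3 (Scheme).** A scheme with rate $R$ and preview $\ell$ consists of a forecaster and a controller. The forecaster sends messages $m_t\in\mathcal M_t$ that are functions of the whole sequence $\xi$, where
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\log|\mathcal M_t|\le R .$$
The controller sets $u_t$ to a measurable function of $(\xi_{\le t+\ell},m_{\le t},x_{\le t},\gamma_{<t})$. The forecaster does not observe $x$ or $\gamma$.

**Definition 4 (Mean square exponential stability).** A scheme is stabilizing if, for almost every $\xi$, there are $c<\infty$ and $\beta<1$ such that $\mathbb E_\gamma|x_t|^2\le c\beta^t|x_0|^2$ for all $x_0$ and all $t\ge0$.

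We use the multiplicative ergodic theorem [19, Chs. 3–4]. The stable space $E_t$ has codimension $n$, is a function of $\xi_{\ge t}$, satisfies $A_tE_t=E_{t+1}$, and has an invariant unstable complement. The maps $\bar A_t:\mathbb R^N/E_t\to\mathbb R^N/E_{t+1}$ have exponents $\Lambda_1,\dots,\Lambda_n$. We write $\bar\Phi$ for their products and identify $\mathbb R^N/E_t$ with $E_t^\perp$. If $n<N$, then for each $\epsilon>0$,
$$\|\Phi(T,t)|_{E_t}\|\le c_\epsilon(\xi)\,e^{\epsilon t+(\Lambda_{n+1}+\epsilon)(T-t)}\qquad(0\le t\le T). \tag{3}$$
Almost surely $E_{t+1}\cap\operatorname{Im}B_t=0$ for all $t$. Otherwise transversality would fail infinitely often, by ergodicity.

Put $q=e^{-2h_+/M}$ and $s_0=q/(1-q)$, so that $C>h_+/M$ means $s<s_0$. The Riccati map and gain for the critical variance $s_0$ are
$$\mathcal R_t(P)=A_t'F_t(P)A_t,\qquad F_t(P)=P-(1-q)PB_t(B_t'PB_t)^\dagger B_t'P,$$
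$$\mathcal K_t(P)=-(1-q)(B_t'PB_t)^\dagger B_t'PA_t .$$

Let $P_{t+1}=W_{t+1}'W_{t+1}$, with $W_{t+1}\in\mathbb R^{n\times N}$ of rank $n$. Let $\Pi_t$ be the orthogonal projection onto $\operatorname{Im}W_{t+1}B_t$, and put $D_t=\Pi_t^\perp+\sqrt q\,\Pi_t$. Then $P_t=\mathcal R_t(P_{t+1})$ equals $W_t'W_t$, where
$$W_t=D_tW_{t+1}A_t,\qquad W_{t+1}B_t\,\mathcal K_t(P_{t+1})=-\frac{1-q}{\sqrt q}\,\Pi_tW_t . \tag{4}$$
We always choose factors related by (4). This formula shows that $qP\le F_t(P)\le P$, and that $F_t$ is inverted by replacing $q$ with $1/q$. On symmetric $n\times n$ matrices, define
$$\mathcal T_t(H)=H-(1-\sqrt q)\big(\Pi_tH\Pi_t^\perp+\Pi_t^\perp H\Pi_t\big).$$

Let $\mathcal P$ be the manifold of positive semidefinite $N\times N$ matrices of rank $n$, modulo positive scalars. The map $\mathcal R_t$ induces a bijection $f_t$ of $\mathcal P$, which acts on kernels by $A_t^{-1}$. Write $f_{t,T}=f_t\circ\dots\circ f_{T-1}$. The set $\mathcal P(E)$ of elements with kernel $E$ is a copy of $SL_n/SO_n$, with its invariant volume and Riemannian distance $d$. Let $o_t\in\mathcal P(E_t)$ be the class of the orthogonal projection onto $E_t^\perp$.

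We also use the chain rule and the following standard facts about conditional mutual information [20].

- $I(X;Y|\mathcal G)$ is the supremum of $I(\pi(X);Y|\mathcal G)$ along any refining sequence of finite partitions $\pi$ that generates $\sigma(X)$. Choosing cells with null boundaries and applying Fano's inequality shows that it is lower semicontinuous under convergence of $X$ in probability.
- If it is finite, the law of $X$ given $\mathcal G\vee\sigma(Y)$ has a density with respect to the law of $X$ given $\mathcal G$. The logarithm of this density at $X$ is integrable, with mean $I(X;Y|\mathcal G)$.
- It is at most the mean relative entropy of the former law with respect to any fixed probability measure.

## III. Main Results

Assumptions 1 and 2 are in force unless stated otherwise. We begin with the geometry of the Riccati recursion.

**Lemma 5.** Let $P_t=\mathcal R_t(P_{t+1})$ on a time interval, with $\ker P_t=E_t$.

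1. If $\Pi_tz=0$ at $L$ consecutive times, then $z=0$.
2. A symmetric matrix that commutes with $2L$ consecutive $\Pi_t$ is a multiple of $I$. The product of the corresponding $\mathcal T_t$, in either time order, is a strict contraction on traceless matrices in the Frobenius norm.
3. If $E\cap\operatorname{Im}B_t=0$, then $f_t$ is nonexpansive on $\mathcal P(E)$, with constant Jacobian $e^{-(n-M)h_+}$. The map $f_{t,t+2L}$ has Lipschitz constant less than one on each ball of $\mathcal P(E_{t+2L})$.

**Proof.** For part 1, put $w_t=W_t'z$. At the given times $D_tz=z$, so $w_t=A_t'w_{t+1}$ and $B_t'w_{t+1}=0$. Now apply (Ctr).

For part 2 we may assume $M<n$. Suppose the matrix has an eigenspace $U$ of dimension $0<k<n$. Both $U$ and $U^\perp$ are invariant under the $D_t$. By (4), the families $W_t^{-1}(U)$ and $W_t^{-1}(U^\perp)$ are carried forward by $A_t$. At one of the $2L$ times, both are transversal to $\operatorname{Im}B_t$. The projections of $\operatorname{Im}\Pi_t$ onto $U$ and $U^\perp$ then have total dimension
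$$\min(k,M)+\min(n-k,M)>M .$$
But the total is $M$, since $U$ is invariant under $\Pi_t$. This proves the first claim.

The map $\mathcal T_t$ is self-adjoint. It is the identity on matrices commuting with $\Pi_t$, and it multiplies their orthogonal complement by $\sqrt q$. A matrix whose norm is preserved by the product therefore commutes with all $2L$ projections. This proves the second claim.

For part 3, take coordinates in which $P_{t+1}=I$ and the input space is spanned by the first $M$ axes. Then $F_t(P)=qP+(1-q)\operatorname{diag}(0,P_{22}-P_{21}P_{11}^{-1}P_{12})$. Differentiating gives
$$\mathcal R_t\big(W_{t+1}'(I+\epsilon H)W_{t+1}\big)=W_t'\big(I+\epsilon\mathcal T_tH\big)W_t+O(\epsilon^2).$$
Thus, in orthonormal coordinates, the derivative of $f_t$ is $\mathcal T_t$ on traceless matrices. Its norm is at most one, and its determinant is $q^{M(n-M)/2}=e^{-(n-M)h_+}$. The last assertion follows from part 2, because closed balls are compact and geodesically convex. ∎

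The critical Riccati map has no state or input penalty, so boundedness of its iterates needs a separate argument.

**Theorem 6.** The limit $p_t=\lim_{T\to\infty}f_{t,T}(o_T)$ exists almost surely in $\mathcal P(E_t)$. It is a stationary function of $\xi_{\ge t}$ and satisfies $p_t=f_t(p_{t+1})$. If $Q_T\in\mathcal P(E_T)$ and $d(Q_T,o_T)\le1$, then $f_{0,T}(Q_T)\to p_0$ in probability. Representatives of $p_t$ with $P_t=\mathcal R_t(P_{t+1})$ have nonzero eigenvalues $e^{o(t)}$ as $t\to\infty$.

**Proof.** We work with positive definite forms on the quotients $\mathbb R^N/E_t$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. One Riccati step changes each eigenvalue by a bounded factor. Hence $d(f_t(o_{t+1}),o_t)$ is bounded. Also
$$\det\mathcal R_t(P)=q^M(\det\bar A_t)^2\det P, \tag{5}$$
and the logarithm of the factor in (5) has mean zero. If $n=1$, this proves everything. Assume $n>1$.

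*Step 1: forms with a large gap.* Fix $T$ and $0<k<n$. Let $P^j$ be forms at time $T$ with $\lambda_k/\lambda_{k+1}\to\infty$, and let $P^j_t$ be their backward iterates. We claim that
$$\limsup_j\log\frac{\|\wedge^kP^j_0\|}{\|\wedge^kP^j\|}\le 2\log\|\wedge^k\bar\Phi(T,0)\|+(T-L)\min(k,M)\log q . \tag{6}$$

Along a subsequence, $\wedge^kP^j/\|\wedge^kP^j\|\to ww'$, where $w$ is a unit decomposable $k$-covector. Put $w_t=\wedge^k\bar\Phi(T,t)'w$. Its kernel $V_t$ has codimension $k$, and $\bar A_tV_t=V_{t+1}$. Since $\wedge^kF_t(P)\le\wedge^kP$, a further subsequence satisfies
$$\wedge^kP_t^j/\|\wedge^kP^j\|\to c_t\,w_tw_t',\qquad 0\le c_t\le c_{t+1},\quad c_T=1 .$$

Suppose $V_{t+1}$ is transversal to the input space, and let $r=\min(k,M)$. Choose a complement $Y$ of $V_{t+1}$ that contains $r$ independent input directions. On $Y$ we have $F_t(P)\le P$, and on the input directions $F_t(P)=qP$. The min-max principle gives $\det(F_t(P)|_Y)\le q^r\det(P|_Y)$. Since $w_{t+1}$ does not vanish on $\wedge^kY$, passing to the limit gives $c_t\le q^rc_{t+1}$. By Assumption 2 this applies at more than $T-L$ times, which proves (6).

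*Step 2: boundedness.* Define
$$\psi_k=\sum_{i\le k}\log\lambda_i-\frac kn\sum_{i\le n}\log\lambda_i,\qquad \Psi=\max_{0<k<n}\frac{\psi_k}{k(n-k)} .$$
The function $\Psi\ge0$ has compact sublevel sets. At a maximizing index $k$,
$$\log(\lambda_k/\lambda_{k+1})=2\psi_k-\psi_{k-1}-\psi_{k+1}\ge2\Psi . \tag{7}$$

Let $b_k$ be the right side of (6) minus $\frac kn\big(2\log|\det\bar\Phi(T,0)|+TM\log q\big)$. Put $g=1+\max_k b_k/(k(n-k))$. The ratio $b_k/2T$ is bounded and converges to $\Lambda_1+\dots+\Lambda_k-\min(k,M)h_+/M$. By (2), we can fix $T$ with $\mathbb Eg<0$.

There is a finite random variable $b$ such that
$$\Psi(f_{0,T}Q)\le\max\{b,\ \Psi(Q)+g\}\qquad\text{for all }Q\in\mathcal P(E_T).$$
Indeed, suppose $\Psi(f_{0,T}Q^j)\to\infty$, with a fixed maximizing index $k$. By (7), the $k$th gap of $f_{0,T}Q^j$ diverges, and hence so does that of $Q^j$. Then (5) and (6) give $\Psi(f_{0,T}Q^j)\le\Psi(Q^j)+g-1+o(1)$.

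We also have $\Psi(f_{0,T}Q)\le\Psi(Q)+c$ for a constant $c$. Let $\tilde g=g$ on $\{b\le b_0\}$ and $\tilde g=c$ elsewhere. Choose the constant $b_0$ so large that $\mathbb E\tilde g<0$. Iterating as in Loynes' construction [21], we obtain
$$\Psi(f_{0,jT}\,o_{jT})\le b_0+\sup_{i\ge0}\sum_{0\le l<i}\tilde g\circ\theta^{lT}.$$
By Birkhoff's theorem for $\theta^T$, the right side is finite with positive probability. On that event, nonexpansiveness gives $\rho_0:=\sup_t d(o_0,f_{0,t}o_t)<\infty$. The event $\{\rho_0<\infty\}$ is $\theta$-invariant, so it has probability one.

*Step 3: convergence.* Put $\delta_t=\limsup_{T,T'\to\infty}d(f_{t,T}o_T,f_{t,T'}o_{T'})$, which is finite. Lemma 5 gives $\delta_0\le\kappa\,\delta_{2L}$ with a random $\kappa<1$. Since $\delta_0$ and $\delta_{2L}$ have the same law, both vanish. Thus $p_t$ exists.

For fixed $r$, the maps $f_t$ send the ball of radius $r$ about $p_{t+1}$ into the ball of radius $r$ about $p_t$. The Lipschitz constants of blocks of $2L$ steps on these balls are stationary and less than one. Their product tends to zero by Poincaré recurrence. Since $d(p_T,o_T)$ is tight, $f_{0,T}(Q_T)\to p_0$ in probability.

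Finally, the stationary sequence $d(p_t,o_t)$ has bounded increments, so it is $o(t)$. By (5), $\log\det P_t=o(t)$. These two facts give the eigenvalue estimate. ∎

From now on $P_t,W_t,\Pi_t$ refer to this solution, and $K_t^*=\mathcal K_t(P_{t+1})$.

**Definition 7.** The Furstenberg entropy of the Riccati solution is
$$\mathcal I=I(p_0;\xi_0\,|\,\mathcal F_0).$$

For i.i.d. coefficients this is the usual Furstenberg entropy of the law of $p_0$ under the random map $f_0$.

Given $Q\in\mathcal P$, define the *$Q$-controller* with gain limit $\bar k$ as follows. It sets $Q_0=Q$, computes $Q_{t+1}=f_t^{-1}(Q_t)$, and applies
$$u_t=\alpha_t\mathcal K_t(Q_{t+1})x_t,\qquad \alpha_t=\min\{1,\bar k/\|\mathcal K_t(Q_{t+1})\|\}.$$
It needs no preview. Let $\Gamma_T(Q)=\max_{|x_0|=1}\mathbb E_\gamma|x_T|^2$ under this controller.

**Lemma 8.** If $s<s_0$, there are constants $\bar k$ and $\delta>0$ such that almost surely $\Gamma_T(p_0)<e^{-2\delta T}$ for all large $T$.

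**Proof.** By (4), $z_t=W_tx_t$ satisfies
$$z_{t+1}=(\Pi_t^\perp+\zeta_t\Pi_t)z_t,\qquad \zeta_t=\frac{1-\alpha_t(1-q)\gamma_t}{\sqrt q}. \tag{8}$$
If $\alpha_t=1$, then $\mathbb E_\gamma\zeta_t^2=q+(1-q)s/s_0<1$. By convexity in $\alpha_t$, we always have $\mathbb E_\gamma\zeta_t^2\le1/q$.

Suppose the gain is not limited during $[t,t+L)$. The second moment of $z$ is then nonincreasing. It stays constant only if $\Pi_jz_t=0$ throughout the window, which forces $z_t=0$ by Lemma 5. So it contracts by a factor $\kappa_t\in[\frac12,1)$, which is stationary and independent of $\bar k$.

Put $\varphi_t=\log\kappa_t$ for such windows, and $\varphi_t=L\log(1/q)$ otherwise. For large $\bar k$, $\mathbb E\varphi_0<0$. Averaging over the $L$ ways of cutting time into windows gives
$$\mathbb E_\gamma|z_T|^2\le c\,\exp\Big(\frac1L\sum_{t<T}\varphi_t\Big)|z_0|^2 .$$

By Theorem 6, the component $y_t$ of $x_t$ in $E_t^\perp$ therefore decays in mean square at a nonrandom exponential rate. Since $K_t^*$ vanishes on $E_t$, we have $|u_t|\le\bar k|y_t|$. The component of $x_t$ in $E_t$ thus evolves under $A_t$, with a forcing term whose $L^2$ norm is at most a constant times that of $y_t$. It decays exponentially by (3). ∎

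For the converse, we first reduce arbitrary controllers to linear ones. Fix $\xi$ and a message sequence, and take $x_0$ uniform on the standard basis. Let $X_t=\mathbb E_\gamma[x_tx_t']$ and $K_t=\mathbb E_\gamma[u_tx_t']X_t^{-1}$, where the expectation includes $x_0$. The gain $K_t$ depends only on $\xi_{\le t+\ell}$ and $m_{\le t}$. Since $u_t-K_tx_t$ is uncorrelated with $x_t$,
$$X_{t+1}\ge\mathcal L_t^s(X_t),\qquad \mathcal L_t^s(X)=(A_t+B_tK_t)X(A_t+B_tK_t)'+sB_tK_tXK_t'B_t' .$$
Completing the square gives
$$\mathcal L_t^s(X)\ge\frac s{1+s}A_tXA_t' , \tag{9}$$
so $X_t$ stays invertible. If $u_t$ has infinite second moment, so do all later states, and we set the gains to zero from time $t$ on.

Define $\Sigma_0=I/N$ and $\Sigma_{t+1}=\mathcal L_t^{s_0}(\Sigma_t)$. Then
$$X_t\ge\min(1,s/s_0)^t\,\Sigma_t . \tag{10}$$
Put $J_t=\operatorname{tr}P_t\Sigma_t$. Completing the square again gives
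$$J_{t+1}=(1+\eta_t)J_t,\qquad \eta_t=\frac{1+s_0}{J_t}\,\big\|W_{t+1}B_t(K_t-K_t^*)\Sigma_t^{1/2}\big\|_F^2 . \tag{11}$$
In particular, (10), (11) and Theorem 6 show that no scheme is stabilizing when $s\ge s_0$. This recovers the bound of [5] in our setting.

A small $\eta_t$ controls the gain error only in the directions that $\Sigma_t$ excites. The next lemma shows that the channel noise excites all directions.

**Lemma 9.** For each $\tau>0$ there are constants $T_0$ and $\epsilon>0$, and an event of probability at least $1-\tau$, on which the following holds. For any $\Sigma_{-T_0}>0$ and any gains such that $\eta_t\le\epsilon$ for $-T_0\le t\le0$, we have $\|K_0-K_0^*\|\le\tau$.

**Proof.** It suffices to find $T_0$ and $\epsilon\le1$ depending measurably on $\xi$, since increasing $T_0$ or decreasing $\epsilon$ strengthens the hypothesis. Below, $c$ denotes positive measurable functions of $\xi$ alone.

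Realize $\Sigma_t$ as the second moment of the loop $u_t=K_tx_t$ over a channel of variance $s_0$. Then $z_t=W_tx_t$ obeys (8) with $\alpha_t=1$, plus an error of second moment $\eta_tJ_t$. Here $\mathbb E\zeta_t=\sqrt q$ and $\mathbb E\zeta_t^2=1$. Hence the unit-trace matrices $Z_t=W_t\Sigma_tW_t'/J_t$ satisfy
$$\|(1+\eta_t)Z_{t+1}-\mathcal T_tZ_t\|_F\le2\sqrt{\eta_t}+\eta_t .$$
Consequently $\|Z_{t+1}-\mathcal T_tZ_t\|_F\le4\sqrt\epsilon$.

Each $\mathcal T_t$ fixes $I$. By Lemma 5 and recurrence, the norm of $\mathcal T_{-L-1}\cdots\mathcal T_{-T_0}$ on traceless matrices tends to zero as $T_0\to\infty$. Choosing $T_0$ large and then $\epsilon$ small, we obtain $Z_t\ge I/2n$ for $-L\le t<0$.

For these $t$ and any unit vector $v\in\operatorname{Im}\Pi_t$, (4) and (11) give
$$\|v'W_{t+1}B_tu_t\|_{L^2}\ge\sqrt{J_t}\Big(\frac{1-q}{\sqrt{2nq}}-\sqrt\epsilon\Big).$$
The map $W_{t+1}B_t$ is an isomorphism onto $\operatorname{Im}\Pi_t$, and $J_t\ge2^{-L}J_0$. For small $\epsilon$ it follows that $K_t\Sigma_tK_t'\ge cJ_0I$. Therefore $\Sigma_{t+1}\ge cJ_0B_tB_t'$, and (9) yields
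$$\Sigma_0\ge cJ_0\,\Phi(0,t+1)B_tB_t'\,\Phi(0,t+1)'\qquad(-L\le t<0).$$
Averaging over $t$ and using (Ctr) gives $\Sigma_0\ge cJ_0I$. By (11), $\eta_0\ge c\|K_0-K_0^*\|^2$. Decreasing $\epsilon$ once more completes the proof. ∎

The optimal gains, however far in the past, determine the present Riccati solution.

**Lemma 10.** For each $\ell\ge0$, up to null sets,
$$\mathcal F_0\vee\sigma(p_0)=\mathcal F_0\vee\sigma(K_t^*:t<-\ell).$$

**Proof.** For $t<0$, the gain $K_t^*$ is a function of $\xi_t$ and $p_{t+1}=f_{t+1,0}(p_0)$. This gives one inclusion. Since $p_0=f_{-\ell,0}^{-1}(p_{-\ell})$, it suffices to prove the other for $\ell=0$.

Consider the following linear equations for symmetric matrices $(H_t)_{t\le0}$:
$$H_t=A_t'H_{t+1}(A_t+B_tK_t^*),\qquad B_t'H_{t+1}\big(A_t+(1+s_0)B_tK_t^*\big)=0\qquad(t<0).$$
They involve only past coefficients and past gains, and $(P_t)$ is a solution. We show that every solution is a multiple of it, so that the equations determine $p_0$.

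Let $e\in E_0$ and $e_t=\Phi(t,0)e$. Since $K_t^*e_t=0$, the vectors $w_t=H_te_t$ satisfy $w_t=A_t'w_{t+1}$ and $B_t'w_{t+1}=0$ for all $t<0$. They vanish by (Ctr). Thus $H_t=W_t'\hat H_tW_t$ for symmetric $n\times n$ matrices $\hat H_t$.

By (4), the second equation becomes $\Pi_t\hat H_{t+1}\Pi_t^\perp=0$. So $\hat H_{t+1}$ commutes with $\Pi_t$, and the first equation becomes $\hat H_t=\hat H_{t+1}$. Hence $\hat H_0$ commutes with every $\Pi_t$, $t<0$. It is scalar by Lemma 5. ∎

We can now prove the first main result.

**Theorem 11.** Let Assumptions 1 and 2 hold. Let $R\ge0$ and $\ell\ge0$ be finite.

(a) If $R\ge\mathcal I$, then every channel with $C>h_+/M$ admits a stabilizing scheme with rate $R$ and preview $0$. Its feedback is linear with bounded gain, and both parties use only finite windows of $\xi$.

(b) If $R<\mathcal I$, there is $\varepsilon>0$, depending on $R$, $\ell$ and the law of $\xi$, with the following property. For every channel with $C\le h_+/M+\varepsilon$ and every scheme with rate $R$ and preview $\ell$, almost surely
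$$\liminf_{T\to\infty}\frac1T\log\max_{|x_0|=1}\mathbb E_\gamma|x_T|^2>0 .$$

**Proof of (a).** Take $\bar k$ and $\delta$ from Lemma 8. Let $G_T$ be the set of $Q\in\mathcal P$ such that $B_t'Q_{t+1}B_t$ is invertible for $0\le t<T$ and $\Gamma_T(Q)<e^{-2\delta T}$. This set is open and is determined by $\xi_0,\dots,\xi_{T-1}$. By Lemma 8, $\mathbb P(p_0\in G_T)\to1$.

Let $\nu^T$ be the law of $p_0$ given $\mathcal F_T$. The variable
$$\iota=\log\frac{d\nu^1}{d\nu^0}(p_0)$$
has mean $\mathcal I$. Since $f_{0,t}$ is an $\mathcal F_t$-measurable bijection that takes $p_t$ to $p_0$,
$$\log\frac{d\nu^T}{d\nu^0}(p_0)=\sum_{t<T}\iota\circ\theta^t=T\mathcal I+o(T). \tag{12}$$

Choose $\beta>0$ with $2\beta\log a\le\delta$. Suppose first that $R>0$, and pick $R'$ with $\mathcal I<R'<(1+\beta)R$. Let $G_T'$ be the part of $G_T$ on which $d\nu^T/d\nu^0\le e^{R'T}$. By (12), $\mathbb E\,\nu^T(G_T')\to1$. Hence, with probability tending to one,
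$$\nu^0(G_T)\ge e^{-R'T}\nu^T(G_T')\ge\tfrac12e^{-R'T}.$$

Draw $\lfloor e^{(1+\beta)RT}\rfloor$ independent samples from $\nu^0$, using auxiliary uniform variables. With probability tending to one, some sample lies in $G_T$. Fixing the auxiliary variables gives a list of $\mathcal F_0$-measurable candidates with the same property.

If $R=\mathcal I=0$, then $\nu^T=\nu^0$ for all $T$. By martingale convergence $p_0$ is $\mathcal F_0$-measurable, and we use the list consisting of $p_0$ alone. In both cases, since $G_T$ is open, the candidates may be approximated by functions of finitely many past coefficients.

Divide time into blocks of length $T_1$ or $T_1+1$, where $T_1=\lceil(1+\beta)T\rceil$. At the start of each block, shift the above construction to that time. The forecaster sends the index of a candidate $Q\in G_T$ if there is one, and any index otherwise. The controller runs the $Q$-controller for $T$ steps and applies zero input for the rest of the block. The rate is at most $R$.

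A successful block multiplies the second moment by at most $e^{-\delta T+O(1)}$. Any block multiplies it by at most $e^{cT}$, with $c$ independent of $T$, because the gains are bounded. Fix $T$ so large that the mean of the resulting logarithmic bound is negative.

Finally, choose the block lengths by independent coin tosses. A set invariant under both $\theta^{T_1}$ and $\theta^{T_1+1}$ is $\theta$-invariant, hence trivial. By Kakutani's random ergodic theorem [22], the frequency of failed blocks almost surely equals the failure probability. Fixing a typical sequence of tosses gives a deterministic stabilizing scheme.

**Proof of (b).** We show that the controller cannot predict the optimal gains accurately, and then apply Lemma 9.

*Step 1: a bet on the next coefficient.* By Lemma 10, $\mathcal I=I\big((K_t^*)_{t<-\ell};\xi_0|\mathcal F_0\big)$. We can therefore find $k$ and a finite partition $\pi$ into boxes such that
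$$Y_t=\pi(K^*_{t-\ell-k},\dots,K^*_{t-\ell-1})\quad\text{satisfies}\quad I(Y_0;\xi_0|\mathcal F_0)>R .$$
We choose the boxes so that their boundaries have probability zero. Put
$$r_t(y)=\frac{\mathbb P(Y_t=y|\mathcal F_{t+1})}{\mathbb P(Y_t=y|\mathcal F_t)},\qquad g_t(y)=\log\big(\lambda+(1-\lambda)\min\{r_t(y),1/\lambda\}\big),$$
with $r_t(y)=1$ when the denominator vanishes. Then
$$|g_t|\le\log(1/\lambda),\qquad \mathbb E[e^{g_t(y)}|\mathcal F_t]\le1 .$$
By dominated convergence, $\mathbb Eg_0(Y_0)\to I(Y_0;\xi_0|\mathcal F_0)$ as $\lambda\downarrow0$. Fix $\lambda\in(0,1)$ and $\delta>0$ with $\mathbb Eg_0(Y_0)>R+2\delta$.

*Step 2: every message sequence often predicts wrongly.* For a fixed message sequence, let
$$\hat Y_t=\pi(K_{t-\ell-k},\dots,K_{t-\ell-1}),$$
with any fixed value for $t<\ell+k$. This variable is $\mathcal F_t$-measurable. Hence $\mathbb E\exp\sum_{t<T}g_t(\hat Y_t)\le1$.

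For large $T$ there are at most $e^{(R+\delta/2)T}$ message strings of length $T$. Markov's inequality, a union bound and the Borel–Cantelli lemma show that almost surely, for all large $T$ and all strings,
$$\sum_{t<T}g_t(\hat Y_t)\le(R+\delta)T .$$
The ergodic theorem gives $\sum_{t<T}g_t(Y_t)\ge(R+2\delta)T$ for large $T$. Thus $\hat Y_t\ne Y_t$ at no fewer than $\rho T$ times $t<T$, where $\rho=\delta/(2\log(1/\lambda))$.

*Step 3: wrong predictions force growth.* Choose $\tau<\rho/8k$ such that $(K^*_{-\ell-k},\dots,K^*_{-\ell-1})$ lies within $\tau$ of a box boundary with probability less than $\rho/4$. Distance here is the largest of the $k$ matrix norms. Take $T_0$ and $\epsilon$ from Lemma 9.

By (11), we have $\eta_t>\epsilon$ at no more than $\log(J_T/J_0)/\log(1+\epsilon)$ times $t<T$. Lemma 9 and the ergodic theorem give, for large $T$,
$$\#\{t<T:\|K_t-K_t^*\|>\tau\}\le2\tau T+T_0+(T_0+1)\frac{\log(J_T/J_0)}{\log(1+\epsilon)} .$$
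If $\hat Y_t\ne Y_t$ and $t\ge\ell+k$, then either the true gains are within $\tau$ of a boundary, or one of the $k$ applied gains is in error by more than $\tau$. Therefore
$$\rho T\le\frac\rho2T+O(1)+k(T_0+1)\frac{\log(J_T/J_0)}{\log(1+\epsilon)} .$$
So $\liminf\frac1T\log J_T\ge\epsilon_0$, where $\epsilon_0>0$ does not depend on the scheme or the channel. Since $\|P_T\|=e^{o(T)}$, (10) shows that $\operatorname{tr}X_T$ grows exponentially whenever $s>s_0e^{-\epsilon_0}$. This is the assertion. ∎

The second main result evaluates $\mathcal I$ in terms of the open-loop exponents.

**Theorem 12.** Under Assumptions 1 and 2,
$$\mathcal I\le(N-M)h_++nh_- .$$
Suppose Assumption 1 holds together with one of the following conditions.

(i) The law of $A_0$, given $B_0$ and all $\xi_t$ with $t\ne0$, has a density on $\mathbb R^{N\times N}$.

(ii) $B_t=e_1$ and $A_t=S+e_1a_t'$ is a companion matrix, where $S$ is the downward shift. The law of $a_0$, given all $a_t$ with $t\ne0$, has a density on $\mathbb R^N$.

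Then Assumption 2 holds and $\mathcal I=(N-M)h_++nh_-$.

**Proof.** *Step 1: the Jacobian.* Equip $\mathcal P$ with the measure $\mathfrak m$ obtained from the uniform measure on the Grassmannian of kernels and the invariant volume on each $\mathcal P(E)$. The derivative of $E\mapsto A^{-1}E$ acts on $\operatorname{Hom}(E,\mathbb R^N/E)$ by $\phi\mapsto\bar A^{-1}\phi A$. Here $\bar A:\mathbb R^N/A^{-1}E\to\mathbb R^N/E$ is the induced map. The Jacobian is therefore $|\det A|^n/|\det\bar A|^N$.

By Lemma 5, the Jacobian of $f_0$ is, off a null set,
$$j_0=e^{-(n-M)h_+}\,|\det A_0|^n/|\det\bar A_0|^N .$$
Its logarithm is bounded, and
$$-\mathbb E\log j_0(p_1)=(n-M)h_++Nh_+-n(h_+-h_-)=(N-M)h_++nh_- . \tag{13}$$

*Step 2: the inequality.* We use the following general estimate twice. Let $\mathcal G_t$ be a stationary filtration with $\mathcal G_{t+1}=\mathcal G_t\vee\sigma(\xi_t)$. Let $\phi_t$ be stationary $\mathcal G_{t+1}$-measurable bijections of a manifold. Let $Q$ be independent of $\xi$, with law $\lambda$, and suppose $U^T:=\phi_{0,T}(Q)\to U$ in probability. For any probability measure $\lambda'$, the chain rule and stationarity give
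$$\sum_{j=1}^TI(U^j;\xi_0|\mathcal G_0)=I(U^T;\xi_0,\dots,\xi_{T-1}|\mathcal G_0)\le\mathbb E\,\mathrm{KL}(\phi_{0,T}\lambda\,\|\,\lambda').$$
The equality holds because, given $\mathcal G_t$, the variables $U^T$ and $\phi_{t,T}(Q)$ determine each other. By lower semicontinuity,
$$I(U;\xi_0|\mathcal G_0)\le\liminf_{T\to\infty}\frac1T\,\mathbb E\,\mathrm{KL}(\phi_{0,T}\lambda\,\|\,\lambda'). \tag{14}$$

First take $\mathcal G_t=\mathcal F_t$, $\phi_t=A_t^{-1}$ on the Grassmannian, and $\lambda=\lambda'$ uniform. The subspace $Q$ is the graph of a map from $E_T$ to the unstable space, and the norm of this map is tight. Pulling back to time $0$ contracts the map exponentially, so $U=E_0$. By Step 1, the density of $\phi_{0,T}\lambda$ is at most $\|\wedge^n\Phi(T,0)\|^N/|\det\Phi(T,0)|^n$. Hence
$$I(E_0;\xi_0|\mathcal F_0)\le Nh_+-n(h_+-h_-).$$

Next take $\mathcal G_t=\mathcal F_t\vee\sigma(E_t)$. Identify each $\mathcal P(E)$ with $SL_n/SO_n$ by a measurable orthonormal frame of $E^\perp$, and let $\phi_t=f_t$. Let $\lambda$ be uniform on the unit ball about the base point $o$. Let $\lambda'$ have density proportional to $e^{-c\,d(o,\cdot)}$, with $c$ large. Then $U=p_0$ by Theorem 6, and the mean relative entropy is
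$$(n-M)h_+T+c\,\mathbb E\,d(o,U^T)+O(1).$$
The ratio $d(o,U^T)/T$ is bounded and tends to zero in probability. So (14) gives $I(p_0;\xi_0|\mathcal G_0)\le(n-M)h_+$. Adding the two bounds by the chain rule proves the inequality.

*Step 3: equality when $p_0$ has a conditional density.* Suppose the law of $p_t$ given $\mathcal F_t$ has a density $\varrho_t$ with respect to $\mathfrak m$. Changing variables in $p_0=f_0(p_1)$ gives
$$\iota=\log\varrho_1(p_1)-\log\varrho_0(p_0)-\log j_0(p_1).$$
Since $\mathcal I<\infty$, the variable $\iota$ is integrable. Hence $\log\varrho_1(p_1)-\log\varrho_0(p_0)$ is integrable. It is the increment of a finite stationary sequence, so its mean is zero by the ergodic theorem. Equality now follows from (13).

*Step 4: general position under (i) or (ii).* Applying the hypothesis one time at a time shows that any finite block of the $A_t$, respectively the $a_t$, has a joint density given the remaining coefficients.

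Fix these remaining coefficients, a codimension $k$, and $L=2^N$ times. Consider the blocks for which some complex subspace of codimension $k$ is nontransversal at all these times. They form an algebraic set, because the complex Grassmannian is projective. It suffices to exhibit one block outside this set. The set is then Lebesgue null, and there are only countably many choices of times.

We use a real analogue of the construction of subspace designs [23]. Let $A$ be positive diagonal, with distinct products over distinct subsets of its diagonal. Let all minors of $B$ be nonzero. Write $V=\ker U$, and put $r=\min(k,M)$. Take $r$ independent rows $U_1$ of $U$ and $r$ columns $B_1$ of $B$. Nontransversality at time $t$ implies
$$\det(U_1A^{-t-1}B_1)=0 .$$
By the Cauchy–Binet formula, the left side is a nontrivial combination of at most $\binom Nr$ distinct real exponentials in $t$. It therefore has fewer than $2^N$ real zeros.

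A time varying change of coordinates transfers this example to any prescribed matrices $B_t$ of rank $M$, which settles (i). For (ii), use the companion matrix with the same eigenvalues as $A$.

*Step 5: conditional densities under (i) or (ii).* For any $P$ of rank $n$, the map $G\mapsto G'PG$ induces a submersion from $GL_N$ onto $\mathcal P$. It sends absolutely continuous laws to absolutely continuous laws.

Under (i), $p_0$ is the class of $A_0'F_0(P_1)A_0$, and the class of $F_0(P_1)$ depends only on $B_0$ and $\xi_{\ge1}$. So Step 3 applies.

Under (ii), condition on all $a_t$ with $t\notin[0,N)$, and fix a factor $W_N$ of $p_N$. Since $\Pi_t$ projects onto the line through $W_{t+1}e_1$, (4) becomes
$$W_t=W_{t+1}(S+e_1c_t'),\qquad c_t=\sqrt q\,a_t+v(W_{t+1}),$$
for some function $v$. This change of variables is triangular, so $(c_0,\dots,c_{N-1})$ has a joint density.

Let $G_t=(S+e_1c_{t-1}')\cdots(S+e_1c_0')$, with $G_0=I$. These matrices are almost surely invertible, and the rows of $G_N$ are the vectors $c_t'G_t$, $0\le t<N$. This is a second triangular change of variables, so $G_N$ has a density. Since $W_0=W_NG_N$, Step 3 applies again. ∎

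**Remark 13.** The proof of Theorem 11(a) shows that $\mathcal I=0$ exactly when $p_0$ is a function of the past. This holds for periodic and quasi-periodic plants, the kinds simulated in [5]. For such plants satisfying Assumptions 1 and 2, the sufficiency conjectured there is true and no forecast is needed. Under (i) or (ii), it is false for every controller with finite preview and no forecast. For i.i.d. coefficients, $\mathcal I=0$ forces $p_0$ to be constant, so that almost all the maps $f_0$ share a fixed point. If $\xi_t$ takes finitely many values, $\mathcal I$ is at most its entropy rate.

**Remark 14.** By (9), $C>\Lambda_1$ is necessary under any information pattern. If $M\Lambda_1>h_+$, the bound $h_+/M$ is therefore never the threshold. The last condition in Assumption 1 excludes only this case and the borderline $M\Lambda_1=h_+$ with $M\ge2$.

## IV. Examples

### A. Example 1

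Consider the autoregression
$$y_{t+1}=a_{1,t}y_t+a_{2,t}y_{t-1}+\gamma_tu_t .$$
Let the coefficient pairs be i.i.d., with a density supported near a nominal pair whose poles are $2$ and $1/8$. As the support shrinks, the exponents tend to $\log2$ and $-\log8$. The channel bound tends to one bit per step. By Theorem 12(ii), the forecast rate is $h_++h_-$, which tends to four bits per step. The nominal plant needs no forecast at all. Moving the stable pole to $1/1024$ leaves the limiting channel bound unchanged and raises the limiting forecast rate to eleven bits.

### B. Example 2

Let $N=2$ and $B_t=e_1$. Draw $A_t$ independently from finitely many matrices with positive algebraic entries and positive determinants. Suppose that $\Lambda_1>0>\Lambda_2$, and that the matrices preserve no nonempty finite set of lines. Every product of these matrices moves $e_1$ off its line, so Assumption 2 holds with $L=2$.

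Here $p_0$ is identified with the stable line. Its law is the stationary measure of the matrices $\hat A_t^{-1}$, where $\hat A_t=A_t/\sqrt{\det A_t}$. Let $h_{RW}=\lim_T\frac1TH(\hat A_{T-1}\cdots\hat A_0)$, with $H$ the Shannon entropy.

Hochman and Solomyak [24] consider finitely supported laws on algebraic matrices in $SL_2(\mathbb R)$ that generate an unbounded, totally irreducible group. If $\chi$ is the Lyapunov exponent, they show that the dimension of the stationary measure equals the Furstenberg entropy divided by $2\chi$, and also equals $\min\{1,h_{RW}/2\chi\}$. Since $2\chi=\Lambda_1-\Lambda_2$, the forecast rate of this jump plant is exactly
$$\mathcal I=\min\{h_{RW},\ \Lambda_1-\Lambda_2\}.$$

### C. Example 3

The loss from having no forecast can be infinite. The following plant is similar to the spinning system of [9]. Let $N=2$ and $B_t=e_1$, and let $A_t=O_tG_t$ be i.i.d. Here $O_t$ is a uniform rotation, and $G_t$ is independent of it, with a density and with singular values in $[3,4]$. By Theorems 11 and 12, a forecast of $h_+\le\log16$ nats per step suffices on every channel with $C>h_+$.

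Now suppose there is no preview and no forecast. Then $X_t$ is $\mathcal F_t$-measurable. Let $v_t$ be a leading unit eigenvector of $X_t$. The input does not act on the second coordinate, so
$$\|X_{t+1}\|\ge\|X_t\|(e_2'A_tv_t)^2\ge9\|X_t\|\sin^2\vartheta_t ,$$
where the polar angles $\vartheta_t$ of $A_tv_t$ are i.i.d. uniform. Since $\mathbb E\log\sin^2\vartheta_t=-\log4$, the second moment grows at least as $(9/4)^{t-o(t)}$, whatever the capacity.

## V. Conclusions

For ergodic plants satisfying Assumptions 1 and 2, the Lyapunov exponent bound is the stabilization threshold exactly when the controller receives information about future coefficients at rate at least $\mathcal I$. No finite preview lowers this rate. It never exceeds $(N-M)h_++nh_-$, and it equals this value for plants with conditional densities. The exponents thus determine both the channel capacity and, for these plants, the forecast rate.

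Below the rate $\mathcal I$, we have shown that the threshold is strictly larger, but we have not computed it. Zero exponents, and multi-input plants with $M\Lambda_1\ge h_+$, also remain open.
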